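# Sharp Loss Barriers for Piecewise Linear Paths Between SGD Solutions of Over-parameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks trained by stochastic gradient descent (SGD) can be joined by a few line segments along which the loss hardly rises. For two-layer networks with $N$ neurons and a bounded activation, Shevchenko and Mondelli proved that seven segments give a barrier of order at most $\sqrt{\log N/N}$. We determine how far this result can be improved under its own assumptions. The worst-case barrier has order $1$ with at most two segments, $N^{-1/2}$ with three, $N^{-2/3}$ with four, and $N^{-1}$ with any fixed number from five on. The lower bounds place no restriction on the vertices of the path, concern two runs with the same data and initialization distributions, and survive any permutation of the neurons. We also show that a single bend can fail on a standard problem: for tanh networks that learn one tanh neuron, every two-segment path meets a barrier bounded below independently of the width.

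## 1. Introduction

Independently trained neural networks are usually joined by paths of low loss (Draxler et al., 2018; Garipov et al., 2018). These paths can be very simple. In the experiments of Garipov et al., two line segments are enough.

Shevchenko & Mondelli (2020) gave an explanation that starts from the training algorithm. For two-layer networks in the mean-field scaling, their Theorem 1(B) joins two SGD solutions by seven segments. The loss rises by at most a constant times $\sqrt{\log N/N}$, plus a term that vanishes with the step size. The constant depends only on the training time and on a few regularity bounds. This leaves open whether the rate is optimal, whether seven segments are needed, and what is lost by using fewer. Our contributions are the following.

**Bounded activations.** For every fixed number of segments, we find the worst-case barrier up to constant factors:

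| Segments | $1$ or $2$ | $3$ | $4$ | $5,6,7,\dots$ |
|---|---|---|---|---|
| Barrier | $\Theta(1)$ | $\Theta(N^{-1/2})$ | $\Theta(N^{-2/3})$ | $\Theta(N^{-1})$ |

Thus *the square-root rate is optimal for exactly three segments, and seven segments give $1/N$ and no better*. We also show that the gap between three and four segments is governed by the correlation between the residual and a single neuron.

**Tanh networks.** The examples behind the table use an activation built for the purpose. For two segments we give a second example, with the tanh activation, uniform inputs and a one-neuron teacher. *The problem is fixed, SGD learns it, and the barrier stays bounded below as the width grows.*

**Organization of the paper.** Section 2 discusses earlier work. Section 3 states the sharp rates, and Section 4 treats tanh networks. Section 5 describes limitations and open questions. The proofs are in the appendices.

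**Notation.** We write $[N]=\{1,\dots,N\}$ and $u_+=\max(u,0)$. The positive constants $c,C$ may change between lines. They are absolute unless we say otherwise.

## 2. Related Work

Our paths use two known moves: the loss is convex in the output weights, and a neuron with zero output weight can be relocated freely. These appear in Freeman & Bruna (2017) and Kuditipudi et al. (2019). The latter connect dropout stable networks, and use ten segments for noise stable ones. Shevchenko & Mondelli (2020) derive dropout stability from the mean-field limit of SGD. Wu et al. (2022) obtain the same order for the heavy ball method and remark that it cannot be improved. Nguyen et al. (2021) weaken dropout stability by allowing the retained subnetwork to be re-optimized. Our sampling lemma also reweights the retained neurons, and it is a variant of Maurey's argument (Pisier, 1981; Barron, 1993).

Baturin (2026) bounds barriers for regularized shallow ReLU networks, with exponents that depend on the input dimension. Ferbach et al. (2024) prove linear connectivity after a permutation, through the Wasserstein convergence of the empirical distribution of the neurons. In our lower bound the initialization depends on $N$, so there is no conflict with their result. Disconnected global minima are constructed by Kuditipudi et al. (2019) and Nguyen (2021), without reference to a training algorithm.

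The closest work on the number of segments is that of Lin et al. (2024). They show that two segments typically join exact minima of wide ReLU teacher–student models and of linear networks. For linear networks, they also show that three segments always suffice, and they exhibit an exceptional pair of minima for which two do not. That pair differs by a sign flip, as do the networks in our tanh example. We know of no earlier determination of the exponent of the barrier as a function of the number of segments.

## 3. Segments and Barriers for Two-Layer Networks

### 3.1. Setup

We use the model of Shevchenko & Mondelli (2020). For $x\in\mathbb R^d$ and parameters $\theta_i=(a_i,w_i)\in\mathbb R\times\mathbb R^D$, the output and the population risk are
$$
\hat y_N(x,\theta)=\frac1N\sum_{i=1}^N a_i\sigma(x,w_i),\qquad L_N(\theta)=\mathbb E\big\{(y-\hat y_N(x,\theta))^2\big\},
$$
where $(x,y)\sim\mathbb P$. The neurons start i.i.d. from $\rho_0$. Given i.i.d. samples $(x_k,y_k)$, SGD updates them by
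$$
\theta_i^{k+1}=\theta_i^k-s_kN\,\nabla_{\theta_i}\big(y_k-\hat y_N(x_k,\theta^k)\big)^2 .
$$

**Definition 3.1 (Barrier with $m$ segments).** We set
$$
B_m(\theta,\theta')=\inf_\pi\ \max_{t\in[0,m]}L_N(\pi(t))-\max\big(L_N(\theta),L_N(\theta')\big).
$$
The infimum is over continuous paths with $\pi(0)=\theta$ and $\pi(m)=\theta'$ that are affine between consecutive integers. The inner vertices may have weights of any size.

### 3.2. Results for Bounded Activations

The assumptions are those of Shevchenko & Mondelli (2020).

**(A1)** The steps are $s_k=\alpha\xi(k\alpha)$ for a positive, $K_1$-Lipschitz function $\xi\le K_1$.

**(A2)** We have $|y|\le K_2$, and $\nabla_w\sigma(x,w)$ is $K_2$ sub-gaussian under $\mathbb P$.

**(A3)** Both $\sigma$ and $\nabla_w\sigma$ are bounded by $K_3$, and $\nabla_w\sigma$ is $K_3$-Lipschitz in $w$.

**(A4)** Under $\rho_0$, we have $|a|\le K_4$.

Define
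$$
r_1(N)=r_2(N)=1,\quad r_3(N)=N^{-1/2},\quad r_4(N)=N^{-2/3},\quad r_m(N)=N^{-1}\ \ (m\ge5).
$$

**Theorem 1 (Sharp barriers).** *Fix $T\ge1$ and $m\ge1$. Let $\theta,\theta'$ be the outputs of two runs of SGD on data from $\mathbb P$, after $k,k'\le T/\alpha$ steps respectively.*

**(A)** *Under (A1)–(A4), and for possibly different initialization distributions, almost surely*
$$
B_m(\theta,\theta')\le Ke^{KT}\,r_m(N),
$$
*where $K$ depends only on $K_1,\dots,K_4$.*

**(B)** *For every $N\ge Cm$ there are $\mathbb P$, $\sigma$ and $\rho_0$, with $d=D=1$, that satisfy (A2)–(A4) with absolute constants and have the following property. If the two runs are independent, start from $\rho_0$ and use $s_k=\alpha$, then with probability at least $1-2N^{-2}-Cm\alpha T$,*
$$
B_m(\theta,\theta')\ge \frac cm\,r_m(N).
$$
*On the same event, the bound holds after any permutation of the neurons of $\theta'$.*

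Part (A) has no logarithm and no term involving the step size or the dimension. The cases $m\ge5$ are the easiest in both parts. The main content is the pair of exponents for $m=3$ and $m=4$.

Here is where these exponents come from. A neuron moves for free on a segment if its output weight is zero at both ends. This option is not available on the first and last segments. Moving a fraction $p$ of the neurons there costs about $\mu p+p^2$, where
$$
\mu=\max(\mu(\theta),\mu(\theta')),\qquad \mu(\theta)=\sup_w\big|\mathbb E\{(y-\hat y_N(x,\theta))\,\sigma(x,w)\}\big| .
$$
With three or four segments, those $pN$ neurons must at some point carry the whole output, which costs about $1/(pN)$. For $\mu$ of order one, the best $p$ gives $N^{-1/2}$. A fourth segment creates a middle vertex, at which one extra neuron can lower the risk by order $\mu^2$. This offsets a large $\mu$ and leaves $p^2+1/(pN)$, whose minimum has order $N^{-2/3}$.

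Part (B) must exclude every other strategy. Moving neurons could cancel each other's errors, or the path could first descend and then spend the slack. To prevent both, we attach random signs to the unit cells of the weight line. Any $N$ fast, separated neurons then see every sign pattern at some time (Lemma A.3). In particular, there is a time at which their errors all add up.

### 3.3. Dependence on the Residual

The same proofs give the three-segment barrier for every size of $\mu$.

**Theorem 2 (Three segments).**

**(A)** *In the setting of Theorem 1(A),*
$$
B_3(\theta,\theta')\le Ke^{KT}\big(\sqrt{\mu/N}+N^{-2/3}\big).
$$

**(B)** *For every $\gamma\in[0,1]$, the example of Theorem 1(B) with $m=3$ can be chosen so that, with the same probability,*
$$
\mu\le\gamma+N^{-1/2}\qquad\text{and}\qquad B_3(\theta,\theta')\ge c\big(\sqrt{\gamma/N}+N^{-2/3}\big).
$$

By Cauchy–Schwarz, $\mu(\theta)^2$ is at most $K_3^2$ times the excess of $L_N(\theta)$ over the Bayes risk. Hence three segments attain the four-segment rate once this excess is $O(N^{-2/3})$ at both endpoints.

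## 4. One-Bend Paths for Tanh Networks

### 4.1. Setup

Let $x$ be uniform on $[-1,1]$, let $y=\tanh x$, and let $\sigma(x,w)=\tanh(wx)$. Each neuron starts with $w=0$ and a uniformly random sign $a=\pm1$. The step size is $s_k=\alpha$. Assumptions (A1)–(A4) hold, and nothing in this problem depends on $N$.

### 4.2. Results

**Theorem 3 (Tanh).** *There are absolute constants $c,T_0>0$ with the following property. For all $T\ge T_0$ and $\delta>0$ there is $\alpha_0(T,\delta)>0$ such that, for every $\alpha\le\alpha_0$ and every $N$, two independent runs of $\lfloor T/\alpha\rfloor$ steps satisfy*
$$
B_2(\theta,\theta')\ge c
$$
*with probability at least $1-\delta-e^{-N/8}$.*

The proof also shows that both risks are arbitrarily small, with high probability, when $T$ is large and $\alpha$ is small. By Theorem 1(A), the three-segment barrier between the same networks tends to zero with the width.

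The difficulty is uniformity in $N$. Linear independence of finitely many tanh neurons gives no quantitative control when the bend may contain arbitrarily many neurons with huge weights. We use the fact that tanh is a sum of dilates of a harmonic function. This yields a linear identity along the first segment from which the output weights of the bend cancel. The identity forces almost all hidden weights to stay in place.

## 5. Discussion and Future Directions

Theorem 1 settles the dependence on the width for each fixed number of segments, over the class (A1)–(A4). We do not claim that its dependence on $T$ or $m$ is sharp.

The examples in part (B) are worst cases. They depend on $N$, their activation is not a function of $\langle x,w\rangle$, and their hidden weights are very large and are not moved by SGD. They rule out a better theorem under (A1)–(A4), but better rates may hold for particular activations. For instance, we do not know whether three segments attain $N^{-2/3}$, up to logarithms, whenever the hidden weights are polynomially bounded in $N$.

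The constant in Theorem 3 comes from a compactness argument and is not explicit. The proof uses that all neurons agree up to sign, so it does not cover Gaussian initialization. The corresponding table for multilayer networks is also left open.

---

## A. Proof of Theorems 1 and 2

### A.1. Part (A)

Let $M_k=\max_i|a_i^k|$. The update gives $M_{k+1}\le M_k+2\alpha K_1K_3(K_2+K_3M_k)$. Hence some $M$ with $1\le M\le Ke^{KT}$ bounds $|y|$, $|\sigma|$ and all output weights of $\theta$ and $\theta'$. This is the only property of SGD that we use. In this subsection, constants $C$ are bounded by a polynomial in $M$.

We work in $L^2(\mathbb P)$ and write $\sigma_w=\sigma(\cdot,w)$ and $\mathcal L(g)=\|y-g\|^2$. Let $f,f'$ be the outputs of $\theta,\theta'$. Note that $\mu\le C$.

**Lemma A.1 (Sampling).** *Let $\mathcal A$ contain each $i\in[N]$ independently with probability $p$. With probability at least $0.9$, some $g\in\operatorname{span}\{\sigma_{w_i}:i\in\mathcal A\}$ satisfies*
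$$
\|g-f\|^2\le\frac{C}{pN},\qquad \mathcal L(g)\le\mathcal L(f)+\frac C{pN}.
$$

*Proof.* Put $\phi_i=a_i\sigma_{w_i}$ and $h_i=\langle y-f,\phi_i\rangle$, so that $|h_i|\le H:=2M^4$. Define
$$
s^2=\frac1N\sum_ih_i^2,\qquad \tau^2=\frac{80}{pN},\qquad \kappa=\frac{\tau}{s+H\tau},\qquad g=\frac1{pN}\sum_{i\in\mathcal A}(1+\kappa h_i)\phi_i .
$$
Then $|\kappa h_i|\le1$ and $\kappa s\le\tau$. It follows that $\|\mathbb Eg-f\|\le\tau M^2$ and $\mathbb E\|g-\mathbb Eg\|^2\le4M^4/(pN)$. By Markov's inequality, $\|g-f\|^2\le C\tau^2$ with probability at least $0.95$.

The variable $\langle y-f,g-f\rangle$ has mean $\kappa s^2\ge\tau s-H\tau^2$ and variance at most $4s^2/(pN)=\tau^2s^2/20$. By Chebyshev's inequality, it is at least $-H\tau^2$ with probability at least $0.95$. We conclude from
$$
\mathcal L(g)-\mathcal L(f)=\|g-f\|^2-2\langle y-f,g-f\rangle.\qquad\square
$$

**Lemma A.2 (End segments).** *Let $\mathcal B\subseteq[N]$ and $\beta=|\mathcal B|/N$. Suppose that $\tilde\theta$ has output $g$, that $\tilde w_i=w_i$ for $i\notin\mathcal B$, and that $\tilde a_i=0$ for $i\in\mathcal B$. On the segment from $\theta$ to $\tilde\theta$, the risk is at most*
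$$
\max(\mathcal L(f),\mathcal L(g))+\|g-f\|^2+C\big(\mu(\theta)\beta+\beta^2\big).
$$

*Proof.* The output at time $t$ is $g_t+e_t$, where
$$
g_t=(1-t)f+tg,\qquad e_t=\frac{1-t}N\sum_{i\in\mathcal B}a_i(\sigma_{w_i(t)}-\sigma_{w_i}).
$$
We have $\|e_t\|\le2M^2\beta$ and $|\langle y-f,e_t\rangle|\le2M\mu(\theta)\beta$. The claim follows from the convexity of $\mathcal L$ and the identity
$$
\mathcal L(g_t+e_t)=\mathcal L(g_t)-2\langle y-f,e_t\rangle+2t\langle g-f,e_t\rangle+\|e_t\|^2.\qquad\square
$$

Call a segment *free* if each neuron either keeps its hidden weight or has zero output weight at both ends. The output is affine along a free segment, so the risk is largest at one of its ends.

*Proof of Theorems 1(A) and 2(A).* The risk on the straight line is at most $C$. This covers $m\le2$, and it lets us assume $N\ge216$.

*Three segments.* Put each neuron independently in $\mathcal A$ with probability $p\le1/2$, in $\mathcal B$ with probability $p$, and otherwise in neither. With positive probability, $|\mathcal A|,|\mathcal B|\le4pN$, and Lemma A.1 gives $g$ for $(\theta,\mathcal A)$ and $g'$ for $(\theta',\mathcal B)$. Choose the following vertices:

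- $P$ has the output weights of $g$, and hidden weights $w_i'$ on $\mathcal B$ and $w_i$ elsewhere.
- $P'$ has the output weights of $g'$, and hidden weights $w_i$ on $\mathcal A$ and $w_i'$ elsewhere.

The segment $PP'$ is free, and Lemma A.2 applies to $\theta P$ and $\theta'P'$. Therefore
$$
B_3\le C\Big(\frac1{pN}+\mu p+p^2\Big).
$$
The choice $p=\frac12\min(N^{-1/3},(\mu N)^{-1/2})$ proves Theorem 2(A), and hence $B_3\le CN^{-1/2}$.

*Five or more segments.* Take $p=1/2$ above. Go from $\theta$ to $P$ in two segments, changing first the output weights and then the hidden weights. Do the same from $\theta'$ to $P'$. All five segments are free, so $B_5\le C/N$.

*Four segments.* By symmetry, assume $\mu=\mu(\theta)$. Put each neuron independently in $\mathcal A$, $\mathcal B$ or $\mathcal C$ with probabilities $1/3$, $1/3$ and $p\le1/6$, and otherwise in none of them. With positive probability, $|\mathcal C|\le4pN$, some neuron $i_*$ lies in none of the sets, and Lemma A.1 gives $g_1,g_2,g_3$ for $(\theta,\mathcal A)$, $(\theta,\mathcal C)$, $(\theta',\mathcal B)$ respectively.

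Pick $w_*$ such that $h=\langle y-f,\sigma_{w_*}\rangle$ has $|h|\ge\mu/2$, and let $\lambda=h/(2M^2)$. The three inner vertices have the following hidden weights and outputs.

| | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|
| $i\in\mathcal A$ | $w_i$ | $w_i$ | $w_i'$ |
| $i\in\mathcal C$ | $w_i$ | $w_i$ | $w_i$ |
| $i=i_*$ | $w_*$ | $w_*$ | $w_*$ |
| all other $i$ | $w_i$ | $w_i'$ | $w_i'$ |
| output | $g_1$ | $g_2+\lambda\sigma_{w_*}$ | $g_3$ |
| output weights supported on | $\mathcal A$ | $\mathcal C\cup\{i_*\}$ | $\mathcal B$ |

Both middle segments are free. Lemma A.2 applies to the first segment with the set $\{i_*\}$, and to the last with $\mathcal C\cup\{i_*\}$. At the middle vertex,
$$
\mathcal L(g_2+\lambda\sigma_{w_*})\le\mathcal L(g_2)+\|g_2-f\|^2-2\lambda h+2\lambda^2M^2\le\mathcal L(f)+\frac{C_0}{pN}-\frac{\mu^2}{8M^2},
$$
where $C_0$ is twice the constant of Lemma A.1. Thus
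$$
B_4\le\Big(\frac{C_0}{pN}-\frac{\mu^2}{8M^2}\Big)_++C\Big(\mu p+p^2+\frac1N\Big).
$$
Take $p=\min\big(N^{-1/3},\,8M^2C_0/(\mu^2N)\big)$. The first term is then at most $C_0N^{-2/3}$, and $(\mu p)^2=(\mu^2p)\,p\le CN^{-4/3}$. Hence $B_4\le CN^{-2/3}$. $\square$

### A.2. Part (B)

**The construction.** Fix $N$ and a large integer $R$, to be chosen in terms of $N$. The symbol $o(1)$ refers to $R\to\infty$ with $N$ fixed, and it is uniform over paths. We call the points of
$$
\mathcal W=\{R^5,2R^5,\dots,N^4R^5\}
$$
*sites*, and we call $j(w)=\lfloor w+1/2\rfloor$ the *cell* of $w\in\mathbb R$.

The construction has three ingredients, specified below according to $m$:

- a number $\gamma\in[0,1]$;
- a sequence $\psi_j\in[-1,1]$, $j\in\mathbb Z$, that vanishes on $\mathcal W$;
- a smooth $1$-periodic function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $\mathbb Z$ and $0$ near $\mathbb Z+\frac12$.

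With probability $1/3$ each, $(x,y)$ is $(-1,-\gamma)$, $(-2,1)$ or $(U,0)$, where $U$ is uniform on $[0,1]$. The functions $e_j(x)=\cos2\pi jx+\sin2\pi jx$, $j\in\mathbb Z$, are orthonormal on $[0,1]$. Set
$$
\sigma(-1,w)=\chi(w)\psi_{j(w)},\qquad\sigma(-2,w)=\chi(w),\qquad\sigma(x,w)=\chi(w)e_{j(w)}(x)\ \text{ for other }x .
$$
The initialization has $a=a_*:=N/(N+1)$ and $w$ uniform on $\mathcal W$.

We have $|\sigma|\le\sqrt2$, and the first two $w$-derivatives of $\sigma$ are bounded. Dilating the $w$-axis makes both bounds at most $1$, which gives (A2)–(A4) with absolute constants. The dilation preserves segments. It does not affect SGD either, because $\nabla_w\sigma=0$ at every site, so the hidden weights never move. We therefore work in the undilated coordinate.

Write $b_i=a_i/N$, and let $z_j=\sum_{i:\,j(w_i)=j}b_i\chi(w_i)$ be the mass of cell $j$. With
$$
\Psi=\sum_j\psi_jz_j,\qquad S=\sum_jz_j,\qquad Q=\sum_jz_j^2,
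$$
the risk satisfies
$$
E:=3L_N-\gamma^2=2\gamma\Psi+\Psi^2+(1-S)^2+Q. \tag{A.1}
$$
For any set $H$ of neurons, Cauchy–Schwarz on the cells occupied by $H$ gives
$$
S\le\sqrt{|H|\,Q}+\sum_{i\notin H}|b_i|. \tag{A.2}
$$

**The SGD solutions.** With probability at least $1-2N^{-2}$, the two runs use $2N$ distinct sites. Condition on these sites and consider one run. Then $E=(1-\sum_i b_i)^2+\sum_i b_i^2$, which has minimum $1/(N+1)$ at $a_i\equiv a_*$.

Let $r_*$ be the residual of this minimizer. Put $\Delta=(a_i-a_*)_i$ and $\phi=(\sigma(x,w_i))_i$. An SGD step is
$$
\Delta^+=\Delta+2\alpha\big(r_*-\langle\phi,\Delta\rangle/N\big)\phi .
$$
We have $\mathbb E\,r_*\phi=0$ and $\|\phi\|^2\le2N$. Since $\phi=0$ at $x=-1$, also $\mathbb E\,r_*^2\|\phi\|^2\le 2N/(3(N+1))\le1$. Hence
$$
\mathbb E\|\Delta^+\|^2\le\|\Delta\|^2-\frac{4\alpha-16\alpha^2}{N}\,\mathbb E\langle\phi,\Delta\rangle^2+8\alpha^2 .
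$$
We may assume $\alpha\le1/4$, as the theorem is otherwise vacuous. Then $\mathbb E\|\Delta^k\|^2\le8\alpha T$. Except with probability $1600m\alpha T$, both runs have $\|\Delta\|^2\le1/(100m)$. Since $E\le 1/(N+1)+2\|\Delta\|^2/N$, on this event the endpoints satisfy
$$
\text{the }2N\text{ hidden weights are distinct sites},\qquad b_i\ge\frac1{2N},\qquad\frac1{N+1}\le E\le\frac1N\Big(1+\frac1{50m}\Big). \tag{A.3}
$$
The rest of the proof uses only (A.3), which is invariant under permutations of the neurons.

**The case $m\ge5$.** Take $\gamma=0$ and $\psi\equiv0$. Let $\chi$ vanish at distance at least $1/4$ from $\mathbb Z$, and let $R^5\ge m$. Every neuron moves by at least $1$ on some segment, and it has $\chi=0$ for at least a quarter of that segment. Averaging over $t\in[0,m]$, we find a time at which at most $n=N(1-\frac1{4m})$ neurons have $\chi\ne0$. At that time, for $N\ge8m$,
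$$
E\ge(1-S)^2+\frac{S^2}n\ge\frac1{n+1}\ge\frac1N\Big(1+\frac1{8m}\Big).
$$
With (A.3), this gives $B_m\ge1/(30mN)$.

**Two lemmas for $m\le4$.** We use the hypercontractive inequality of Bonami (1970): if $X$ is a polynomial of degree at most $N$ in independent uniform signs and $q\ge2$, then $(\mathbb E|X|^q)^{1/q}\le(q-1)^{N/2}(\mathbb EX^2)^{1/2}$.

**Lemma A.3 (Sign sequence).** *For every $N$ there are $V_0$ and $\omega\in\{\pm1\}^{\mathbb Z}$ with the following property. Let $u_1,\dots,u_n$, with $n\le N$, be affine functions on $[0,1]$ such that*
$$
|u_i'|\ge V_0,\qquad|u_i(0)|\le|u_i'|^6,\qquad|u_i-u_l|\ge2\ \text{ on }[0,1]\quad(i\ne l).
$$
*For any signs $\epsilon_1,\dots,\epsilon_n$, the set of $t$ with $\omega_{j(u_i(t))}=\epsilon_i$ for all $i$ has measure at least $2^{-N-1}$.*

*Proof.* For a nonempty family as above, put
$$
X=\int_0^1\prod_i\omega_{j(u_i(t))}\,dt .
$$
The hypotheses pass to subfamilies. Expanding the indicator $\prod_i(1+\epsilon_i\omega_{j(u_i(t))})/2$, we see that it suffices to have $|X|\le2\eta$ for every family, where $\eta=2^{-N-2}$.

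Round all slopes and intercepts to the nearest multiple of $\varrho=\eta/(8N)$. Each function changes by at most $\varrho$. For $V_0\ge2$, its cell then changes on a set of times of measure at most $4\varrho$. So $X$ changes by at most $8N\varrho=\eta$, and the rounded functions still occupy distinct cells at all times. For each integer $V\ge V_0-1$, at most $C_NV^{7N}$ rounded families have largest absolute slope in $[V,V+1)$. Here $C_N$ depends only on $N$.

Choose the $\omega_j$ independently and uniformly. For one such rounded family,
$$
X=\sum_{|I|=n}p_I\prod_{j\in I}\omega_j,
$$
where $p_I$ is the time during which the set of occupied cells is $I$. We have $\sum_I p_I=1$. Also $p_I\le N/V$, because the fastest function must lie in a cell of $I$. Thus $\mathbb EX^2\le N/V$. Bonami's inequality with $q=18N$ gives $\Pr(|X|>\eta)\le C_NV^{-9N}$. The total failure probability is at most $C_N\sum_{V\ge V_0-1}V^{-2N}$, which is less than $1$ for large $V_0$. $\square$

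From now on, let $\chi=1$ except within $1/R$ of $\mathbb Z+\frac12$, and take
$$
\psi_j=\omega_j\min\big(1,\ \operatorname{dist}(j,\mathcal W)/R^2\big).
$$

**Lemma A.4 (Choice of a time).** *Let the neurons of a set $J$ move affinely for $t\in[0,1]$, with $w_i(t)=w_i(0)+tv_i$. Suppose that the $w_i(0)$, $i\in J$, lie within $R^2$ of pairwise distinct sites. Call $i\in J$ fast if $|v_i|\ge R$, and slow otherwise. If $R$ is large, every subinterval of $[0,1]$ of length $1/8$ contains a time at which:*

1. *the neurons of $J$ occupy distinct cells;*
2. *every fast neuron has $\chi(w_i)=1$ and $b_i\psi_{j(w_i)}\ge0$;*
3. *every $i\in J$ with $|v_i|\ge R^3$ has $|\psi_{j(w_i)}|=1$;*
4. *every $i\in J$ with $w_i(0)\in\mathcal W$ has $\chi(w_i)=1$.*

*Proof.* Two neurons of $J$ start at least $R^5/2$ apart, so they are within distance $2$ only during an interval of length $O(R^{-5})$. A neuron with $|v_i|\ge R^3$ is within $R^2+1$ of a given site only during an interval of length $O(1/R)$. Remove all these intervals, and also the zeros of those $b_i$ that do not vanish identically. We have removed at most $N^2+N^5+N$ pieces, of total length $o(1)$. What remains of the given subinterval contains a closed interval $I$ of some length $h=h(N)>0$. On $I$, properties 1 and 3 hold, and each $b_i$ has constant sign.

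Reparametrize $I$ by $[0,1]$. A fast neuron then has absolute slope $h|v_i|\ge hR$. For large $R$, its intercept is at most $N^4R^5+R^2+|v_i|\le(h|v_i|)^6$ in absolute value. By Lemma A.3, the inequalities in property 2 hold simultaneously on a subset of $I$ of measure at least $h2^{-N-1}$.

Finally, a neuron with $|v_i|\ge1/4$ has $\chi\ne1$ on a set of measure $O(1/R)$. A neuron with $|v_i|<1/4$ that starts at a site has $\chi=1$ throughout. Removing these sets leaves a time with all four properties. $\square$

*Proof of Theorem 1(B) for $m\le4$, and of Theorem 2(B).* Since $B_1\ge B_2$, we assume $m\ge2$. Fix a path and let $\varepsilon$ be the maximum of $E$ along it. By (A.3), its barrier is at least $(\varepsilon-2/N)/3$. It therefore suffices to bound $\varepsilon$ from below, and we may assume that $\varepsilon$ is smaller than a suitable absolute constant. By (A.1), along the whole path,
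$$
Q\le2,\qquad\Psi\le\zeta:=\min(\sqrt\varepsilon,\ \varepsilon/\gamma),
$$
where $\zeta=\sqrt\varepsilon$ if $\gamma=0$. Since $\zeta\ge\varepsilon\ge1/(N+1)$, terms that are $o(1)$ can be absorbed into $\zeta$.

*The end segments.* Put
$$
A_i=\min\big(1,\ |w_i(1)-w_i(0)|/R^2\big).
$$
Apply Lemma A.4 to the first segment with $J=[N]$, obtaining times $t_1\in[\frac14,\frac38]$ and $t_2\in[\frac58,\frac34]$. Every affine function $b$ satisfies
$$
\max_{[0,1]}|b|\le C\big(|b(t_1)|+|b(t_2)|\big). \tag{A.4}
$$
By properties 1 and 4, $b_i(t_r)^2\le Q\le2$ for $r=1,2$. Hence $|b_i(1)|\le C$.

A slow neuron has $A_i\le1/R$ and $|\psi_{j(w_i(t_r))}|\le2/R$. A fast neuron has $|\psi_{j(w_i(t_r))}|\ge A_i/5$. Indeed, this is property 3 if $|v_i|\ge R^3$. Otherwise, the site nearest to its cell is its own, at distance at least $|v_i|/5$. Property 2 now gives
$$
\zeta\ge\Psi(t_r)\ge\frac15\sum_iA_i|b_i(t_r)|-o(1).
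$$
Using (A.4) and $b_i(0)\ge1/(2N)$, we obtain
$$
\sum_iA_i\le CN\zeta,\qquad\sum_iA_i|b_i(1)|\le C\zeta. \tag{A.5}
$$

The same argument applies to the reversed last segment, with quantities $A_i'$. Define
$$
F=\{i:A_i=1\},\qquad G=F\cup\{i:A_i'=1\}.
$$
Since the sites of the two endpoints are distinct,
$$
|G|\le CN\zeta,\qquad|w_i(m-1)-w_i(1)|\ge R^5/2\quad\text{for }i\notin G. \tag{A.6}
$$

*Two segments.* Take $\gamma=0$. Here $m-1=1$, so (A.6) forces $G=[N]$. Therefore $\varepsilon\ge c$.

*Three segments.* Let $\gamma\in[0,1]$ be arbitrary. Apply Lemma A.4 with $J=[N]\setminus F$ to the portion $[1,1+1/R]$ of the path, reparametrized by $[0,1]$. Let $t$ be the resulting time. The $b_i$ are bounded by $C$ at both inner vertices, so $b_i(t)=b_i(1)+o(1)$.

We split $\Psi(t)=\sum_ib_i\chi(w_i)\psi_{j(w_i)}$ into two groups.

- If $i\in F$, or if $i\in J$ is slow on this portion, then $|\psi_{j(w_i(t))}|\le A_i+2/R$. By (A.5), these terms have total absolute value at most $C\zeta$.
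- The fast neurons of $J$ give nonnegative terms. By (A.6), each $i\notin G$ moves by at least $R^4/2$ on this portion, so its term equals $|b_i(t)|$.

It follows that
$$
\sum_{i\notin G}|b_i(t)|-C\zeta\le\Psi(t)\le\zeta .
$$
Thus $\sum_{i\notin G}|b_i(t)|\le C\zeta$ and $\Psi(t)\ge-C\zeta$. Since $\gamma\zeta\le\varepsilon$, (A.1) gives $(1-S)^2+Q\le C\varepsilon$ at time $t$. Now (A.2) with $H=G$ yields
$$
1-C\sqrt\varepsilon\le C\sqrt{N\zeta\varepsilon}+C\zeta .
$$
As $\varepsilon$ is small, $N\zeta\varepsilon\ge c$. By the definition of $\zeta$,
$$
\varepsilon\ge c\max\big(\sqrt{\gamma/N},\ N^{-2/3}\big).
$$
The choice $\gamma=1$ proves Theorem 1(B) for $m=3$. For Theorem 2(B) it remains to bound $\mu$. At either endpoint, the correlation of the residual with $\sigma_w$ is
$$
\tfrac13\chi(w)\big(-\gamma\psi_{j(w)}+1-S-z_{j(w)}\big).
$$
By (A.3), its absolute value is at most $(\gamma+\sqrt{2E})/3\le\gamma+N^{-1/2}$.

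*Four segments.* Take $\gamma=0$. Along the whole path, $|\Psi|,|1-S|\le\sqrt\varepsilon$ and $Q\le\varepsilon$. Put $n=N\sqrt\varepsilon\ge1$, so that $|G|+\sum_i(A_i+A_i')\le Cn$.

Apply Lemma A.4 to the second segment with $J=[N]\setminus G$. Take two times $t_1,t_2$, placed within this segment as before. At time $t_r$, mark each cell that contains a neuron of $G$ or a slow neuron of $J$. Then
$$
\sum_{j\text{ marked}}\psi_j^2\le|G|+\sum_i(A_i+2/R)\le Cn .
$$
By Cauchy–Schwarz, the marked cells contribute at most $C\sqrt{n\varepsilon}$ to $\Psi(t_r)$ in absolute value. This needs no bound on the weights at the middle vertex.

Every other occupied cell contains a single neuron, which is fast, so its contribution is nonnegative. The contribution equals $|b_i(t_r)|$ if the neuron belongs to
$$
J_2=\{i\in J:|w_i(2)-w_i(1)|\ge R^3\}.
$$
By property 1, at most $|G|$ neurons of $J_2$ lie in marked cells at each of the two times. Discard them. For the remaining neurons of $J_2$, the bound $\Psi\le\sqrt\varepsilon$ and (A.4) give
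$$
\sum_i|b_i(2)|\le C\sqrt{n\varepsilon}.
$$

Repeat the argument on the reversed third segment, for $J_3=\{i\in J:|w_i(2)-w_i(3)|\ge R^3\}$. By (A.6), $J=J_2\cup J_3$. Let $H$ consist of $G$ and all discarded neurons, so that $|H|\le5|G|$. At the middle vertex, (A.2) gives
$$
1-\sqrt\varepsilon\le C\sqrt{n\varepsilon}=CN^{1/2}\varepsilon^{3/4}.
$$
Therefore $\varepsilon\ge cN^{-2/3}$. $\square$

## B. Proof of Theorem 3

In this appendix, sums over $n$ and $l$ run over the positive odd integers. The partial fraction expansion of tanh reads
$$
\Theta(u,\beta):=\frac{\pi}{4\beta}\tanh\frac{\pi u}{2\beta}=\sum_nh(u,n\beta),\qquad h(u,\beta)=\frac u{u^2+\beta^2}.
$$
The function $h$ is harmonic for $\beta>0$. It satisfies $|h|\le|u|\beta^{-2}$, $|\partial_uh|\le\beta^{-2}$ and $|\partial_u^2h|\le2\beta^{-3}$.

**Lemma B.1 (Two mixtures of tanh).** *There are continuous functions $p,q$ on $[10,\infty)$, with $|p(\beta)|+|q(\beta)|\le C/\beta$, such that*
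$$
P(u):=\int_{10}^\infty p(\beta)\Theta(u,\beta)\,d\beta\qquad\text{satisfies}\qquad P''(u)=\int_{10}^\infty q(\beta)\Theta(u,\beta)\,d\beta .
$$
*Moreover, $P'$ is not identically zero, is integrable, tends to zero at $\pm\infty$, and extends to a bounded holomorphic function on $|\operatorname{Im}u|<5$.*

*Proof.* Choose a smooth $\varphi\ne0$, compactly supported in $(10,20)$, with $\int\varphi(\beta)\beta^{-3}d\beta=0$. Define
$$
p(\beta)=\sum_l l\,\varphi(\beta/l),\qquad q(\beta)=-\sum_nn^{-3}\varphi''(\beta/n).
$$
Only indices in $(\beta/20,\beta/10)$ contribute, so $q=O(\beta^{-2})$, $p'=O(\beta)$ and $p''=O(1)$. Also $p(\beta)=\beta\sum_l\tilde\varphi(l/\beta)$, where $\tilde\varphi(s)=s\varphi(1/s)$ is smooth, has compact support in $(0,\infty)$, and has integral zero. By Poisson summation, $p$ decays faster than every power of $\beta$.

Harmonicity gives $\partial_u^2[h(u,n\beta)]=-n^{-2}\partial_\beta^2[h(u,n\beta)]$. Integrating by parts twice and rescaling $\beta$, we find
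$$
\begin{aligned}
P''(u)&=-\sum_nn^{-2}\int p''(\beta)\,h(u,n\beta)\,d\beta=-\sum_{n,l}n^{-2}\int\varphi''(\beta)\,h(u,nl\beta)\,d\beta\\
&=-\sum_nn^{-2}\int\varphi''(\beta)\,\Theta(u,n\beta)\,d\beta=\int q(\beta)\,\Theta(u,\beta)\,d\beta .
\end{aligned}
$$
The bounds above make the boundary terms vanish and the sums and integrals converge absolutely.

Next,
$$
P'(u)=\frac{\pi^2}8\int p(\beta)\,\beta^{-2}\operatorname{sech}^2\frac{\pi u}{2\beta}\,d\beta ,
$$
which gives the integrability, the decay and the holomorphic extension.

Suppose that $P'\equiv0$. All even Taylor coefficients of $\operatorname{sech}^2$ are nonzero, so $\int p(\beta)\beta^{-2j}d\beta=0$ for every $j\ge1$. The Weierstrass theorem in the variable $\beta^{-2}$ then gives $p\equiv0$. This is false, because $p=\varphi$ on $[10,30]$. $\square$

**Lemma B.2 (Rigidity of an end segment).** *Consider a sequence of functions*
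$$
F(t,x)=\frac1N\sum_{i=1}^N(a+t\lambda_i)\tanh\big((w+tv_i)x\big),
$$
*where $N,a,w,\lambda_i,v_i$ may all vary along the sequence. Suppose that $(a,w)\to(1,1)$ and*
$$
\sup_{t\in[0,1]}\|F(t,\cdot)-\tanh\|_{L^2[0,1]}\to0.
$$
*Then the fraction of indices with $|v_i|\ge1/2$ tends to zero.*

*Proof.* We may assume $w\in[1/2,2]$. For $s\in[2,3]$ and $\beta\ge10$, put $t=w/s$ and $x=\pi s/(2w\beta)$. Both lie in $[0,1]$, and
$$
\frac{\pi s}{4\beta}\big(F(t,x)-\tanh x\big)=\frac1N\sum_i(as+w\lambda_i)\,\Theta(s+v_i,\beta)-s\,\Theta(s/w,\beta).
$$
Integrate against $p(\beta)$ and against $q(\beta)$. Since $\beta^{-2}d\beta$ is a bounded multiple of $|dx|$, the left side gives at most $C\|F(t,\cdot)-\tanh\|_{L^1[0,1]}$ in absolute value. Hence, uniformly on $[2,3]$,
$$
\begin{aligned}
U(s)&:=\frac1N\sum_i(as+w\lambda_i)P(s+v_i)\to sP(s),\\
V(s)&:=\frac1N\sum_i(as+w\lambda_i)P''(s+v_i)\to sP''(s).
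\end{aligned}
$$
The weights $\lambda_i$ cancel from the combination
$$
U''(s)-V(s)=\frac{2a}N\sum_iP'(s+v_i),
$$
and this converges to $(sP)''-sP''=2P'$ as a distribution on $(2,3)$.

Let $\nu$ be a vague limit of $\frac1N\sum_i\delta_{v_i}$ along a subsequence. It is a positive measure of mass at most $1$. Since $P'$ is bounded and vanishes at infinity,
$$
\int P'(s+v)\,\nu(dv)=P'(s)\qquad\text{for }s\in(2,3).
$$
Both sides are analytic, so the identity holds for all real $s$. Taking Fourier transforms and using $P'\not\equiv0$, we get $\int e^{\mathrm i\omega v}\nu(dv)=1$ for all $\omega$ in some open interval. So $\nu$ has mass $1$, and for each such $\omega$ we have $\omega v\in2\pi\mathbb Z$ for $\nu$-almost every $v$. Two values of $\omega$ with irrational ratio give $\nu=\delta_0$. This holds for every subsequential limit, which proves the claim. $\square$

**Lemma B.3 (Convergence of training).** *The gradient flow of $\ell(a,w)=\int_0^1(\tanh x-a\tanh wx)^2dx$ started at $(1,0)$ converges to $(1,1)$.*

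*Proof.* Write $\tau_w(x)=\tanh wx$. For $w>0$ the flow is
$$
\dot a=2\|\tau_w\|^2\big(g_1(w)-a\big),\qquad\dot w=2a\langle\tau_w,\partial_w\tau_w\rangle\big(g_2(w)-a\big).
$$
Here $g_1(w)$ and $g_2(w)$ are the averages of $\tau_1/\tau_w$ over $[0,1]$ with weights $\tau_w^2$ and $\tau_w\partial_w\tau_w$ respectively.

Let $0<w<1$. The ratio $\tau_1/\tau_w$ exceeds $1$. It is strictly decreasing in $x$, because its logarithmic derivative is $2/\sinh2x-2w/\sinh2wx<0$. The ratio of the second weight to the first is $2x/\sinh2wx$, which is also strictly decreasing. Chebyshev's integral inequality gives $g_2(w)>g_1(w)>1$. Moreover, $g_1(1)=g_2(1)=1$, and $g_1(w)\to\infty$ as $w\to0$.

For large $a_1$, let $w_1$ be the largest solution of $g_1(w_1)=a_1$ in $(0,1)$. Then $g_1\le a_1$ on $[w_1,1]$, and $w_1\to0$ as $a_1\to\infty$. The vector field points weakly inward on all four sides of $[1,a_1]\times[w_1,1]$, so this rectangle is forward invariant. Its only stationary point is $(1,1)$.

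Since $\dot w(0)>0$, at small positive times we have $0<w<1$ and $\dot a>0$. The trajectory therefore enters such a rectangle. A gradient flow confined to a compact set with a single stationary point converges to that point. $\square$

*Proof of Theorem 3.* Let $\epsilon_i$ be the initial signs of a run. Since tanh is odd, at every step $\theta_i^k=\epsilon_i(a^k,w^k)$, where $(a^k,w^k)$ follows one-neuron SGD from $(1,0)$. The law of this pair does not depend on $N$.

We claim that there is $c_0>0$ with the following property. Let $\theta_i=\epsilon_i(a,w)$ and $\theta_i'=\epsilon_i'(a',w')$, with both pairs within $c_0$ of $(1,1)$. If $\epsilon_i\ne\epsilon_i'$ for at least $N/4$ indices, then every two-segment path from $\theta$ to $\theta'$ contains a point of risk at least $c_0$.

Otherwise there is a sequence of such paths whose largest risk tends to zero, with both pairs tending to $(1,1)$. Let $u_i$ be the hidden weights at the bend. Multiplying neuron $i$ by $\epsilon_i$ does not change the output, so Lemma B.2 applies to the first segment with $v_i=\epsilon_iu_i-w$. It applies to the reversed second segment with $v_i=\epsilon_i'u_i-w'$. Hence, for all but a vanishing fraction of the indices, both $\epsilon_iu_i$ and $\epsilon_i'u_i$ are positive. These indices have $\epsilon_i=\epsilon_i'$, which is a contradiction.

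By Hoeffding's inequality, the signs of two independent runs differ in at least $N/4$ places with probability at least $1-e^{-N/8}$. Choose an open ball around $(1,1)$, of radius at most $c_0$, on which $\ell\le c_0/2$. By Lemma B.3, the gradient flow lies in this ball at all times $T\ge T_0$, for some $T_0$.

On $[0,T]$, the one-neuron iterates stay in a bounded set that depends only on $T$, and the drift is Lipschitz there. The accumulated noise is a martingale of variance $O_T(\alpha)$. By Doob's and Gronwall's inequalities, the iterates converge in probability to the flow as $\alpha\to0$. So for $\alpha\le\alpha_0(T,\delta)$, both runs end in the ball with probability at least $1-\delta$. On the intersection of the two events, $B_2(\theta,\theta')\ge c_0/2$. $\square$
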